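# Oblivious Outliers without Realizability: Adversarial Bandits, Agnostic Regression, and a Weighted Bernstein Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

If outliers are added to the responses independently of the data, regression stays consistent even when only a small fraction $\alpha$ of the observations is accurate. The known near-parametric guarantees of this kind assume a well-specified model. They cover neither agnostic regression nor bandits whose losses are chosen by an adversary.

We show that, for bounded signals, this assumption can be dropped at a logarithmic cost. Let the noise have an unknown law that gives mass $\alpha$ to some interval of length two. No moments or symmetry are required. From the noisy observations alone, a linear program finds a bounded transform whose output is nearly unbiased for the signal, up to a common shift. This gives a black-box reduction from bandits with oblivious outliers to bandits with one-bit feedback. For adversarial linear bandits with $K$ arms in dimension $d$, the regret is $\widetilde O(\sqrt{dT\log K}/\alpha)$. For least squares with an arbitrary design and arbitrary bounded responses, the excess risk from $N$ samples is $\widetilde O(d/(\alpha^2N))$, up to the unidentifiable intercept. We also prove that the factor $1/\alpha$ and a nearly logarithmic factor in $T$ are necessary. The main tool is a new Bernstein inequality for polynomials weighted by an arbitrary characteristic function.

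## 1 Introduction

In the oblivious outlier model, a learner observes $x_t+\xi_t$ instead of a signal $x_t$. The noise $\xi_t$ is independent of the signal and is small with probability $\alpha$, but is otherwise unrestricted. Consistent estimation is possible in this model even when almost every observation is an outlier (Tsakonas et al., 2014; Suggala et al., 2019). For well-specified linear regression with a sufficiently spread design, d'Orsi et al. (2021) show that the Huber estimator has squared error $O(d/(\alpha^2N))$.

Similar noise has been studied in bandits. When the losses are fixed and the noise is symmetric, Zhong et al. (2021) obtain $\widetilde O(d\sqrt T)$ regret without a finite mean, by repeating each action and taking medians. An adversary can change the losses between repetitions, so this method does not apply to adversarial losses. There, the available guarantees need a finite moment of order $p\in(1,2]$ and scale as $T^{1/p}$ (Huang et al., 2022; Cheng et al., 2024; Zhao et al., 2025).

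Both lines of work meet the same obstacle. A robust score responds nonlinearly to the signal. This is harmless in a well-specified model, where all clean residuals vanish at the true parameter. Under misspecification, the nonlinearity changes the optimal predictor. Under adversarial losses, it changes the best arm. To our knowledge, the following question has remained open:

> *Are near-parametric rates possible without realizability when most observations are oblivious outliers, and what is the price in $\alpha$?*

We show that they are possible, and that the price is $1/\alpha$ up to logarithmic factors. Our contributions are the following.

- **A weighted Bernstein inequality.** Let $\phi$ be the characteristic function of any law with mass $\alpha$ on an interval of length two. Every polynomial $P$ of degree $n$ satisfies $|P'(0)|\lesssim n\alpha^{-1}\log^2(e/\alpha)\max_{[-1,1]}|P\phi|$. The factor $n/\alpha$ is optimal (Theorem 1).
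- **A debiasing transform.** From $N$ noisy observations of adaptively chosen signals, we compute a function $\psi$ of amplitude $\widetilde O(1/\alpha)$. The mean of $\psi(x+\xi)$ equals $x$ minus a constant, up to an error $\widetilde O(1/(\alpha\sqrt N))$ (Theorem 2).
- **Adversarial bandits.** High-probability algorithms for one-bit feedback can be run under oblivious outliers, with regret multiplied by $\widetilde O(1/\alpha)$ (Theorem 3). This covers multi-armed, linear and contextual bandits (Corollary 1). A nearly matching lower bound holds even for a known, symmetric noise law (Theorem 4).
- **Agnostic regression.** The rate $d/(\alpha^2N)$ holds, up to logarithms, for every design and every bounded response vector (Theorem 5 and Corollary 2).

Table 1 compares these results with earlier work.

### 1.1 Literature Review

**Oblivious Outliers.** Besides the works above, Bhatia et al. (2017) and Pesme and Flammarion (2020) study well-specified linear regression, and Diakonikolas et al. (2023a) study well-specified generalized linear models. The closest work without realizability is Diakonikolas et al. (2023b). For noise with an atom of mass $\alpha$, they estimate the difference of two means from a number of samples polynomial in $1/\alpha$ and the inverse accuracy. Their signals need only have bounded variance. For bounded signals, Theorem 5 makes both dependences quadratic up to logarithms, and needs no atom.

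**Bandits with Noisy or Corrupted Feedback.** Bubeck et al. (2013) show that regret of order $T^{1/p}$ is unavoidable under a $p$-th moment bound. Their construction uses different noise laws for different arms. The adversarial algorithms cited above allow such noise, whereas we require one common law and no moments. Resler and Mansour (2019) consider binary adversarial losses that are flipped at random. Corruption-robust linear bandit algorithms (Liu et al., 2024; Di and Gu, 2026) pay for the total amount of corruption, which can be linear in $T$ or larger in our model.

**Deconvolution and Polynomial Inequalities.** Dividing by the characteristic function of the noise is classical (Stefanski and Carroll, 1990). Meister (2007) and Gassiat et al. (2022) use analyticity to work only with frequencies near zero, where that function stays away from zero. No such neighborhood is available uniformly over our noise class. Designing an estimator by linear programming and bounding the dual by complex analysis follows Moitra and Saks (2013) and Polyanskiy and Wu (2019). Logarithmic potentials are a standard route to Bernstein inequalities on general sets (Totik, 2001). Our new step is to use the positive-definite weight itself as the density of the potential.

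**Table 1.** Comparison with earlier work. Logarithmic factors other than $\log K$ are omitted.

| Work | Signal | Noise | Guarantee |
|---|---|---|---|
| Zhong et al. (2021) | fixed linear losses | symmetric, polynomial tails | regret $d\sqrt T$ |
| Zhao et al. (2025) | adversarial linear losses | bounded $p$-th moment, may depend on arm and round | regret $\sqrt d\,(\log K)^{1-1/p}T^{1/p}$ |
| **Corollary 1** | adversarial linear losses | any common law | regret $\sqrt{dT\log K}/\alpha$ |
| **Theorem 4** (lower bound) | $K=d$ arms | known symmetric law | regret $\sqrt{dT}/\alpha$ |
| d'Orsi et al. (2021) | well-specified, spread design, unbounded | oblivious outliers | squared error $d/(\alpha^2N)$ |
| **Corollary 2** | arbitrary bounded responses, any design | any common law | excess risk $d/(\alpha^2N)$ |

## 2 Preliminaries

**Notations.** We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$, and $\log_+x=\max\{0,\log x\}$. Throughout, $L=\log(e/\alpha)$. The notation $\widetilde O$ hides logarithms of the horizon, of $1/\alpha$ and of the inverse failure probability. All spaces are standard Borel, and all quantities below are assumed measurable.

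**Definition 1 (Oblivious Noise).** A law $\nu$ on $\mathbb R$ is *$\alpha$-concentrated* if it gives mass at least $\alpha$ to some closed interval of length two. The observations are $y_t=x_t+\xi_t$, where $x_t\in[-1,1]$, and $\xi_t\sim\nu$ is independent of $x_t$ and the past. The learner does not know $\nu$.

Every law is $\alpha$-concentrated for some $\alpha>0$. For example, if $\mathbb E|\xi|^p\le\sigma$ with $p\geq 1$, Markov's inequality gives such an $\alpha$ with $1/\alpha\lesssim1+\sigma^{1/p}$.

A *bandit problem* consists of an action set $\mathcal A$ and, for each context $z$, a class $\mathcal F_z$ of functions $\mathcal A\to[-1,1]$. We assume that
$$f\in\mathcal F_z,\quad |c|\le1,\quad B\ge8\quad\Longrightarrow\quad (f-c)/B\in\mathcal F_z. \tag{1}$$
The classes of all functions, affine functions, convex functions and $1$-Lipschitz functions satisfy (1).

In round $t$, an adversary chooses $z_t$ and $f_t\in\mathcal F_{z_t}$, using the past actions, the past feedback and its own randomness. The learner sees $z_t$, plays $a_t$, and observes $y_t=f_t(a_t)+\xi_t$. For a horizon $T\ge2$, the regret is measured on the clean losses:
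$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(a_t)-\inf_{a\in\mathcal A}\sum_{t=1}^Tf_t(a).$$

**Definition 2 (One-bit Learner).** Suppose that the feedback is instead a sign $b_t\in\{-1,1\}$ with conditional mean $f_t(a_t)$. A *one-bit learner with bound $R$* takes a horizon $N$ and a confidence level $\delta$. Against every adversary, it guarantees $\mathrm{Reg}_N\le R(N,\delta)$ with probability at least $1-\delta$. We take $R$ nonnegative and nondecreasing in $N$.

**Remark 1.** With adversarial losses, the adversary cannot also be allowed to choose the noisy rounds. It could add Gaussian noise of enormous variance during the first $T/2$ rounds and let the arms differ only then, which forces linear regret. With i.i.d. data, an arbitrary fixed noise sequence is allowed (Theorem 5(b)).

## 3 Challenges and Technical Insights

This section explains informally why standard tools fall short, and then states the inequality that replaces them.

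### 3.1 Challenges without Realizability

We want a bounded function $\psi$ for which $g(x)=\mathbb E\psi(x+\xi)$ is affine with slope one. A common shift does not affect regret. Smooth clipping at level $H$ leaves a curvature of order $1/H$ in $g$ and has amplitude $H$. Balancing the resulting costs $T/H$ and $H\sqrt T$ gives only $T^{3/4}$, even for constant $\alpha$.

Deconvolution can do better. If $\phi$ is the characteristic function of the noise, then $e^{i\omega y}/\phi(\omega)$ is unbiased for $e^{i\omega x}$. We can recover $x$ by differentiating numerically at $\omega=0$. A rule that is exact for polynomials of degree $\log T$ has negligible bias. Two difficulties remain.

First, $\phi$ is unknown. The data reveal only the product of $\phi$ with the characteristic function of the past signals. We divide by this product instead. The extra factor is analytic and nonzero near the origin, so it only shifts the derivative by the mean of the past signals.

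Second, $\phi$ may vanish at most frequencies. For $\alpha<1/2$, consider the integer variable whose characteristic function is the periodic extension of $(1-|\omega|/(2\pi\alpha))_+$ from $[-\pi,\pi]$. It has an atom of mass $\alpha$, and so does every multiple of it. The characteristic function of a large multiple vanishes on intervals arbitrarily close to the origin. Sums of such variables at several scales give Cantor-like sets of usable frequencies. We need a stable differentiation rule on every set that can arise in this way.

### 3.2 A Bernstein Inequality for Characteristic Functions

By duality, a stable rule exists exactly when $P'(0)$ is controlled by the weighted values $|P\phi|$. Let $\Omega_M=\{j/M:j\in\mathbb Z,\ |j|\le M\}$.

**Theorem 1.** *There is a universal constant $C_1\geq 1$ with the following property. Let $\phi$ be the characteristic function of an $\alpha$-concentrated law, let $n\ge1$, and let $M\ge C_1(n/\alpha)^2$ be an integer. Every polynomial $P$ of degree at most $n$ satisfies*
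$$|P'(0)|\le C_1\,\frac{n\log^2(e/\alpha)}{\alpha}\,\max_{\omega\in\Omega_M}|P(\omega)\phi(\omega)|.$$

The proof is in Appendix A. It rests on one observation: the logarithmic potential of a positive-definite density attains its minimum over the real line at the origin. We subtract such a potential, built from $\phi$, from $\log|P(z)/z|$. The maximum principle places the maximizer of the difference at a frequency where $\phi$ is large. The observation then shows that $P$ is not small there.

The factor $n/\alpha$ cannot be improved. The function $\phi(\omega)=(1-|\omega|/W)_+$ with $W\le1$ corresponds to $\alpha$ of order $W$. For odd $n$, the Chebyshev polynomial $P(\omega)=T_n(\omega/W)$ has $|P\phi|\le1$ and $|P'(0)|=n/W$.

## 4 A Data-driven Debiasing Transform

### 4.1 Algorithm

Algorithm 1 takes a lower bound $\alpha_0\le\alpha$, which enters the statistical guarantees only through a logarithm. We set
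$$n=\lceil\log_2T\rceil,\qquad M=\lceil4C_1(n/\alpha_0)^2\rceil,\qquad \bar B=\frac{16C_1n\log^2(2e/\alpha)}{\alpha}\lesssim\frac{L^2\log T}{\alpha}.$$
The quantity $\bar B$ is used only in the analysis.

> **Algorithm 1: Debiasing Transform**
>
> **Input:** observations $y_1,\dots,y_N$ with $N\le T$.
>
> 1. For $\omega\in\Omega_M$, compute $\hat\varphi(\omega)=\frac1N\sum_{t=1}^Ne^{i\omega y_t/8}$ and write $\hat\varphi(\omega)=|\hat\varphi(\omega)|e^{i\vartheta_\omega}$.
> 2. Minimize $\|c\|_1$ over $c\in\mathbb R^{\Omega_M}$ subject to
> $$\sum_{\omega\in\Omega_M}c_\omega|\hat\varphi(\omega)|\,\omega^j=8\cdot\mathbb 1\{j=1\},\qquad j=0,\dots,n. \tag{2}$$
> 3. Return $B=\|c\|_1$ and $\psi(y)=\sum_\omega c_\omega\sin(\omega y/8-\vartheta_\omega)$. If (2) is infeasible, return $B=8$ and $\psi=0$.

Step 2 is a linear program with $n+1$ equality constraints. We always have $|\psi|\le B$. The constraint for $j=1$ gives $B\ge8$.

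### 4.2 Analysis

**Theorem 2.** *Let the observations follow Definition 1, with $x_1,\dots,x_N$ chosen adaptively. Let $\delta\in(0,1)$ and $N\ge8\log(2/\delta)/\alpha$. Put $\bar x=\frac1N\sum_tx_t$ and $g(x)=\int\psi(x+\xi)\,\nu(d\xi)$. With probability at least $1-\delta$, (2) is feasible,*
$$B\le\bar B\qquad\text{and}\qquad\sup_{|x|\le1}|g(x)-(x-\bar x)|\le6B\sqrt{\frac{\log(8M/\delta)}N}. \tag{3}$$

The proof is in Appendix B. The bound is uniform in $x$, so it applies to future signals that look nothing like the past ones.

## 5 Adversarial Bandits with Oblivious Outliers

### 5.1 Algorithm

Algorithm 2 refits the transform on a doubling schedule and rounds each transformed observation to a sign.

> **Algorithm 2: Reduction to One-bit Feedback**
>
> **Input:** $T$, $\delta$, $\alpha_0$ and a one-bit learner. Set $\delta_1=\delta/(2n)$ and $\delta_2=(\delta_1/(8M))^{41}$.
>
> Play any action in round 1. Then, for each $N\in\{1,2,4,\dots,2^{n-1}\}$:
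>
> 1. Compute $(B,\psi)$ from $y_1,\dots,y_N$ by Algorithm 1.
> 2. Start a fresh copy of the learner, with confidence $\delta_2$, for rounds $N+1,\dots,\min\{2N,T\}$.
> 3. In each of these rounds, play the learner's action and observe $y_t$. Give the learner a random sign $b_t$ with mean $\psi(y_t)/B$.

### 5.2 Analysis

**Theorem 3.** *Consider a bandit problem satisfying (1), a one-bit learner with bound $R$, and any $\alpha$-concentrated noise law with $\alpha\ge\alpha_0$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le\bar B\sum_{j=0}^{n-1}R(2^j,\delta_2)+\frac{32\log(4n/\delta)}{\alpha}.$$

The proof is in Appendix C.1. The learner need not tolerate biased feedback. By (3), each sign has bias of order $N^{-1/2}$, up to a logarithm. Over $N$ rounds, such a bias is absorbed by a change of measure.

### 5.3 Application: Linear and Contextual Bandits

Let $\mathcal A=\{1,\dots,K\}$. The context lists feature vectors $z_{t,1},\dots,z_{t,K}\in\mathbb R^d$, and $f_t(a)\in[-1,1]$ is an affine function of $z_{t,a}$. Fixed features give linear bandits, and the standard basis gives multi-armed bandits. Contextual bandits with $d$ actions and $K$ policies are also included: let $z_{t,a}$ be the indicator vector of the action that policy $a$ recommends.

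**Corollary 1.** *In this problem, Algorithm 2 with the learner of Appendix C.2 satisfies, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\lesssim\frac{L^2\log T}{\alpha}\sqrt{dT\log\frac{2Kn}{\alpha_0\delta}}.$$

The bound is trivial when $\alpha<1/T$. The choice $\alpha_0=1/T$ therefore gives one polynomial-time algorithm that works for every noise law and needs no information about it.

The next theorem shows that little room is left for improvement.

**Theorem 4.** *There are universal constants $c,\alpha_*>0$ with the following property. Let $\alpha\le\alpha_*$, $K\ge2$, $T\ge K/\alpha^2$ and $\Lambda=\log(T/K)$. In each case below there is a symmetric $\alpha$-concentrated law $\nu$ such that every $K$-armed bandit algorithm, even one that knows $\nu$, suffers the stated regret with probability at least $1/16$ on some instance with i.i.d. losses.*

*(a) $\mathrm{Reg}_T\ge c\sqrt{KT}/\alpha$. Here $\nu(\{0\})\ge\alpha$.*

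*(b) If $\Lambda/\log\Lambda\ge200L$, then $\displaystyle\mathrm{Reg}_T\ge c\,\frac{\sqrt{KT}}{\alpha}\cdot\frac{\Lambda}{\log\Lambda}$.*

The proof is in Appendix C.3. In this range, the minimax regret of $K$-armed bandits at a small constant failure probability is thus $\widetilde\Theta(\sqrt{KT}/\alpha)$. For fixed $K$ and $\alpha\le\alpha_*$, it is $\sqrt T(\log T)^{1+o(1)}$.

## 6 Agnostic Regression with Oblivious Outliers

We now run Algorithm 1 once, with $T=N\ge2$, and replace each response $y_t$ by $\psi(y_t)$. No sample splitting is needed.

**Theorem 5.** *Each of the following holds with probability at least $1-2\delta$.*

*(a) Fixed signals. Let $x\in[-1,1]^N$ be arbitrary, let the noise follow Definition 1, and let $N\ge8\log(2/\delta)/\alpha$. For a fixed finite set $\mathcal U$ of unit vectors in $\mathbb R^N$,*
$$\max_{u\in\mathcal U}\Big|\sum_tu_t\big(\psi(y_t)-x_t+\bar x\big)\Big|\le8\bar B\sqrt{\log(8M|\mathcal U|/\delta)}.$$
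*If $\nu$ is symmetric about zero, then also $\big|\bar x+\frac1{2N}\sum_t\psi(-y_t)\big|\le4\bar B\sqrt{\log(8M/\delta)/N}$.*

*(b) Fixed noise. Let $\xi\in\mathbb R^N$ be any vector with at least $\alpha N$ entries in an interval of length two. Let $(Z_t,X_t)$ be i.i.d. with $|X_t|\le1$, and let $y_t=X_t+\xi_t$. For a fixed finite class $\mathcal H$ of $[-1,1]$-valued functions,*
$$\max_{h\in\mathcal H}\Big|\frac1N\sum_th(Z_t)\psi(y_t)-\mathrm{Cov}(h(Z_1),X_1)\Big|\le8\bar B\sqrt{\frac{\log(8M|\mathcal H|/\delta)}N}.$$

In part (a), a vector $u$ orthogonal to the all-ones vector $\mathbf 1$ cancels the shift. This covers the difference of two group means with arbitrary variation inside each group.

**Corollary 2.** *In the setting of Theorem 5(a), let $V\subseteq\mathbb R^N$ be a fixed $d$-dimensional subspace containing $\mathbf 1$. Let $\hat v$ be the orthogonal projection of $(\psi(y_t))_t$ onto $V$. With probability at least $1-2\delta$,*
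$$\frac1N\|\hat v+\bar x\mathbf 1-x\|_2^2-\min_{v\in V}\frac1N\|v-x\|_2^2\lesssim\frac{L^4\log^2N}{\alpha^2}\cdot\frac{d+\log(M/\delta)}N.$$

Both proofs are in Appendix D. The intercept $\bar x$ is not identifiable in general, since a constant can be moved between signal and noise. For symmetric noise, Theorem 5(a) estimates it at the same rate.

## 7 Conclusions and Future Works

For bounded signals, learning with an overwhelming fraction of oblivious outliers does not need a well-specified model. The outliers cost a factor $1/\alpha$, up to logarithms, in adversarial bandits and in agnostic estimation.

Our bounds for $K$-armed bandits still differ by powers of $\log(1/\alpha)$, $\log K$ and $\log\log T$. It would also be useful to have a dimension-free version of Theorem 2 for vector-valued signals. Finally, the Huber estimator handles unbounded signals in well-specified models. Combining the two guarantees would require an error bound that depends only on the size of the misspecification.

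## Appendix A. Omitted Proofs in Section 3

For a bounded, compactly supported, measurable $v:\mathbb R\to\mathbb R$, define
$$U_v(z)=\int\log|1-z/t|\,v(t)\,dt\quad(z\in\mathbb C),\qquad\check v(x)=\int v(t)\cos(tx)\,dt.$$
We use standard facts about logarithmic potentials (Ransford, 1995, Chapters 2 and 3). The function $U_v$ is continuous, $U_v(0)=0$, and $U_v(z)=(\int v)\log|z|+O(1)$ at infinity. It is harmonic off the support of $v$, and subharmonic everywhere if $v\ge0$.

**Lemma 1.** *If such a function $w$ is even and $\check w\ge0$, then $U_w(\omega)\ge0$ for all real $\omega$.*

*Proof.* For $y>0$,
$$\frac12\log\frac{(t-\omega)^2+y^2}{t^2+y^2}=\int_0^\infty e^{-yx}\,\frac{\cos(tx)-\cos((t-\omega)x)}x\,dx.$$
Integrate against $w(t)$. Since $w$ is even, Fubini's theorem turns the right side into
$$\int_0^\infty e^{-yx}\,\frac{1-\cos(\omega x)}x\,\check w(x)\,dx\ge0.$$
The left side of the first display is bounded in absolute value by $\big|\log|1-\omega/t|\big|$. Dominated convergence as $y\downarrow0$ gives the claim. ∎

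We also use the pair
$$\chi(t)=(1-|t|)_+^2,\qquad k(x)=\check\chi(x)=\frac{4(x-\sin x)}{x^3}. \tag{4}$$
The function $k$ is continuous and positive, $k(0)=2/3$, and $x^2k(x)\to4$ as $|x|\to\infty$. Hence $k(x)$ lies between two constant multiples of $1/(1+x^2)$. In particular, there is a universal $c_0\in(0,1]$ with $k(x+s)\ge c_0k(x)$ for all real $x$ and $|s|\le1$.

### Proof of Theorem 1

Translating the law does not change $|\phi|$, so assume that $[-1,1]$ has mass at least $\alpha$. Since $|\phi|$ is even, replacing $P$ by its odd part preserves $P'(0)$ and does not increase the maximum. We may therefore assume $P(z)=zQ(z)$ with $Q(0)=1$ and $\deg Q\le n-1$. We must find $\omega\in\Omega_M$ with $|P(\omega)\phi(\omega)|\gtrsim\alpha/(nL^2)$.

**Constructing a Positive-definite Density.** Let $h$ be the piecewise-linear interpolant of $\operatorname{Re}\phi$ on $\mathbb Z/M$. For real $y$, the interpolant of $t\mapsto e^{ity}$ is
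$$\sum_{j\in\mathbb Z}e^{ijy/M}(1-|Mt-j|)_+=\sum_{l\in\mathbb Z}\operatorname{sinc}^2\Big(\frac y{2M}+\pi l\Big)e^{it(y+2\pi Ml)},$$
where $\operatorname{sinc}s=\sin(s)/s$. To see this, multiply the left side by $e^{-ity}$ and compute the Fourier series of the resulting $1/M$-periodic function. Taking $t=0$ shows that the weights on the right sum to one. For $|y|\le1$, the weight with $l=0$ is at least $1/2$. Averaging over $y$ gives
$$h(t)=\int\cos(ts)\,\tilde\nu(ds)$$
for a probability measure $\tilde\nu$ with $\tilde\nu([-1,1])\ge\alpha/2$.

Put $\beta=c_0\alpha/4$ and $w=\chi\cdot(h-\beta)$. Then $w$ is even, $-2\le w<1$, and
$$\check w(x)=\int\frac{k(x+s)+k(x-s)}2\,\tilde\nu(ds)-\beta k(x)\ge\beta k(x).$$
Lemma 1 and the case $x=0$ give
$$U_w\ge0\ \text{ on }\mathbb R,\qquad\int w\ge2\beta/3. \tag{5}$$

**Excluding Small Frequencies.** Since $P$ vanishes at zero, we need a penalty that keeps the maximizer away from the origin. Set
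$$\lambda=\frac\beta{2n},\qquad\kappa=\frac{c_2}{L^2},\qquad r=\kappa\lambda,\qquad A=1+\log\frac1{nr}=\log\frac{2e}{\kappa\beta}.$$
For $c_2\le1$ we have $1\le A\le L\,(C+\log(1/c_2))$ with $C$ universal. We can therefore fix a universal $c_2$ so small that $2\kappa A^2\le1$. Define
$$\theta(t)=\frac{\kappa}{\max\{|t|,r\}}\,\mathbb 1\{|t|\le1/n\}.$$
Direct integration gives
$$\int\theta=2\kappa A\le1,\qquad2\int_0^{1/n}\log\frac1{nt}\,\theta(t)\,dt=\kappa(A^2+1)\le1.$$
For real $\omega$ and $0<t\le1/n$,
$$\log|1-\omega^2/t^2|\le2\log_+(|\omega|/t)\le2\log_+(n|\omega|)+2\log\frac1{nt}.$$
Since $\theta$ is even, it follows that
$$U_\theta(\omega)=\int_0^{1/n}\log|1-\omega^2/t^2|\,\theta(t)\,dt\le1+\log_+(n|\omega|). \tag{6}$$

Let $v=w/\lambda-\theta$, and let $E\subseteq[-1,1]$ be the closure of $\{v>0\}$. We claim that
$$h(t)\min\{|t|,1/n\}\ge r\qquad\text{for all }t\in E. \tag{7}$$
Suppose $v(t)>0$. Then $w(t)>\lambda\theta(t)\ge0$, so $h(t)>\beta$ and $h(t)\ge w(t)$. There are three cases.

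- If $|t|\le r$, then $\lambda\theta(t)=1>w(t)$, so this case cannot occur.
- If $r<|t|\le1/n$, then $h(t)\ge\lambda\theta(t)=r/|t|$.
- If $|t|>1/n$, then $h(t)/n\ge\beta/n\ge r$.

Continuity extends the inequality to $E$, which proves (7).

**Applying the Maximum Principle.** By (5), $\int v\ge4n/3-1>\deg Q$. Hence
$$u(z)=\log|Q(z)|-U_v(z)$$
tends to $-\infty$ at infinity. It is upper semicontinuous, so it attains its maximum over $\mathbb C$.

Writing $u=\log|Q|-U_{v^+}+U_{v^-}$ shows that $u$ is subharmonic on the connected open set $\mathbb C\setminus E$. It is not constant there. The maximum is therefore attained at some $\omega^*\in E$.

Since $u(\omega^*)\ge u(0)=0$, (5) and (6) give
$$\log|Q(\omega^*)|\ge U_w(\omega^*)/\lambda-U_\theta(\omega^*)\ge-1-\log_+(n|\omega^*|).$$
Thus $|P(\omega^*)|\ge e^{-1}\min\{|\omega^*|,1/n\}$. Together with (7) and $h\le1$, this gives
$$|P(\omega^*)|\,h(\omega^*)\ge r/e,\qquad|\omega^*|\ge r. \tag{8}$$

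**Moving to the Grid.** The function $h$ is linear on a grid cell of $[-1,1]$ containing $\omega^*$. One endpoint $\omega'\in\Omega_M$ of that cell therefore has $|\phi(\omega')|\ge h(\omega^*)$. It remains to compare $P(\omega')$ with $P(\omega^*)$.

For $|\zeta|=1$ and real $t\neq0$, the number $|1-\zeta/t|$ lies between $\big|1-1/|t|\big|$ and $1+1/|t|$. By scaling, $\int_{\mathbb R}\log^2|1-\zeta/t|\,dt\lesssim|\zeta|$ for every complex $\zeta$. Also, $|v|\le3/\lambda$ and $v$ is supported in $[-1,1]$. Cauchy–Schwarz gives
$$|U_v(z)-U_v(\omega^*)|=\Big|\int\log\Big|1-\frac{z-\omega^*}{t-\omega^*}\Big|\,v(t)\,dt\Big|\lesssim\frac{|z-\omega^*|^{1/2}}\lambda.$$
As $\omega^*$ maximizes $u$, we get $|Q(z)|\le C'|Q(\omega^*)|$ on the disc $|z-\omega^*|\le\lambda^2$, with $C'$ universal. By Schwarz's lemma, $|Q(z)|\ge|Q(\omega^*)|/2$ whenever $|z-\omega^*|\le\lambda^2/(2C'+2)$.

Since $L^2\lesssim1/\alpha$, a large enough $C_1$ ensures $1/M\le\min\{\lambda^2/(2C'+2),\,r/2\}$. Then $|\omega'|\ge|\omega^*|/2$ and $|Q(\omega')|\ge|Q(\omega^*)|/2$. By (8),
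$$|P(\omega')\phi(\omega')|\ge\frac r{4e}=\frac{c_0c_2\,\alpha}{32e\,nL^2}.\qquad∎$$

## Appendix B. Omitted Proofs in Section 4

We first isolate the deterministic part of the argument. For a law $\nu$ on $\mathbb R$ and a law $\mu$ on $[-1,1]$, write
$$\varphi(\omega)=\int e^{i\omega\xi/8}\,\nu(d\xi),\qquad\hat\mu(z)=\int e^{izx/8}\,\mu(dx),\qquad\bar\mu=\int x\,\mu(dx).$$

**Lemma 2.** *Suppose that at least $\alpha N/2$ observations lie in an interval of length four, and that $|\hat\varphi-\hat\mu\varphi|\le\varepsilon$ on $\Omega_M$. Then (2) is feasible, $B\le\bar B$, and for all $|x|\le1$,*
$$\Big|\int\psi(x+\xi)\,\nu(d\xi)-(x-\bar\mu)\Big|\le2B(\varepsilon+2^{-n}).$$

*Proof.* **Bounding the Amplitude.** The function $\hat\varphi$ is the characteristic function of the empirical law of $y_t/8$, which is $(\alpha/2)$-concentrated. Consider the map
$$\big(|\hat\varphi(\omega)|P(\omega)\big)_{\omega\in\Omega_M}\longmapsto8P'(0),$$
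where $P$ ranges over real polynomials of degree at most $n$. By Theorem 1, this is a well-defined linear functional of norm at most $\bar B$ on a subspace of $\ell_\infty(\Omega_M)$. A Hahn–Banach extension is a vector $c$ that satisfies (2) and has $\|c\|_1\le\bar B$.

**Bounding the Bias.** For $|z|\le2$ we have $|\hat\mu(z)-1|\le e^{1/4}-1$. Hence $F(z)=e^{izx/8}/\hat\mu(z)$ is analytic on this disc, and
$$|F|\le\frac{e^{1/4}}{2-e^{1/4}}\le2,\qquad8F'(0)=i(x-\bar\mu).$$
By Cauchy's estimates, the Taylor polynomial $F_n$ of degree $n$ satisfies $|F-F_n|\le2\cdot2^{-n}$ on $[-1,1]$. Now
$$\int\psi(x+\xi)\,\nu(d\xi)=\operatorname{Im}\sum_\omega c_\omega e^{-i\vartheta_\omega}\,\hat\mu(\omega)\varphi(\omega)\,F(\omega).$$
Replacing $\hat\mu\varphi$ by $\hat\varphi$ changes this by at most $2B\varepsilon$. Then replacing $F$ by $F_n$ changes it by at most $2B\,2^{-n}$. By (2), what remains is
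$$\operatorname{Im}\sum_\omega c_\omega|\hat\varphi(\omega)|F_n(\omega)=\operatorname{Im}\big(8F'(0)\big)=x-\bar\mu.\qquad∎$$

We also need one concentration bound. Let $W_t$ be adapted complex variables with $|W_t|\le1$, and let $u$ be a fixed real unit vector. The Azuma–Hoeffding inequality, applied to the real and imaginary parts, gives
$$\mathbb P\Big(\Big|\sum_tu_t(W_t-\mathbb E_{t-1}W_t)\Big|>2\sqrt s\Big)\le4e^{-s}. \tag{9}$$

### Proof of Theorem 2

Let $\mu$ be the empirical law of $x_1,\dots,x_N$. Then
$$\hat\varphi(\omega)-\hat\mu(\omega)\varphi(\omega)=\frac1N\sum_t\zeta_t(\omega),\qquad\zeta_t(\omega)=e^{i\omega y_t/8}-e^{i\omega x_t/8}\varphi(\omega).$$
Given $x_t$ and the past, $\zeta_t(\omega)$ has mean zero. It vanishes at $\omega=0$, and $\zeta_t(-\omega)$ is its conjugate. Apply (9) to the $M$ positive frequencies. With probability at least $1-\delta/2$, the second hypothesis of Lemma 2 holds with
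$$\varepsilon=2\sqrt{\log(8M/\delta)/N}.$$

By Chernoff's bound, the interval of Definition 1 contains at least $\alpha N/2$ of the $\xi_t$, except with probability $e^{-\alpha N/8}\le\delta/2$. Since $|x_t|\le1$, the first hypothesis then holds as well. Lemma 2 and $2^{-n}\le1/N$ give (3). ∎

## Appendix C. Omitted Proofs in Section 5

### C.1 Proof of Theorem 3

Round 1 and the epochs with $N<8\log(2/\delta_1)/\alpha$ contain at most $16\log(4n/\delta)/\alpha$ rounds. Each costs at most 2, which gives the additive term.

Fix a later epoch, and put $s=\log(8M/\delta_1)$. By Theorem 2, (3) holds with $\delta_1$ in place of $\delta$, except with probability $\delta_1$. Condition on a history of the first $N$ rounds for which it holds. This fixes $\psi$, $B$ and $\bar x$.

**Constructing an Ideal Process.** Write $x_t=f_t(a_t)$. Under the true law $\mathbb P$, the pair $(b_t,y_t)$ can be generated in two steps. First draw $b_t$ with mean $m_t'=g(x_t)/B$. Then draw $y_t$ from its conditional law given $(x_t,b_t)$.

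Define a law $\mathbb Q$ by changing only the first step, so that $b_t$ has mean $m_t=(x_t-\bar x)/B$. If a sign has probability zero under $\mathbb P$, define the second step arbitrarily for that sign.

Under $\mathbb Q$, the learner receives exact one-bit feedback for the losses $(f_t-\bar x)/B$. These losses are admissible by (1). They are chosen by a valid adversary for Definition 2, because that adversary can generate $y_t$ itself from $f_t$, $a_t$ and $b_t$.

Let $\mathcal E$ be the event that the regret of the epoch, on the original losses, exceeds $B\,R(N,\delta_2)$. The shift $\bar x$ cancels in the regret. Hence $\mathbb Q(\mathcal E)\le\delta_2=e^{-41s}$.

**Changing the Measure.** We have $|m_t|\le1/4$, and (3) gives $|m_t'-m_t|\le6\sqrt{s/N}$. The likelihood ratio is
$$\frac{d\mathbb P}{d\mathbb Q}=\prod_t\frac{1+b_tm_t'}{1+b_tm_t}.$$
Under $\mathbb Q$, each factor has conditional second moment
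$$1+\frac{(m_t'-m_t)^2}{1-m_t^2}\le1+\frac{39s}N.$$
There are at most $N$ factors. Cauchy–Schwarz gives
$$\mathbb P(\mathcal E)\le\sqrt{e^{39s}\,\mathbb Q(\mathcal E)}\le e^{-s}\le\delta_1.$$

**Overall Regret.** The total regret is at most the sum of the regrets of the epochs and of round 1. A union bound over the $n$ epochs gives failure probability at most $2n\delta_1=\delta$. ∎

### C.2 Proof of Corollary 1

We use exponential weights with a variance bonus, as in Bartlett et al. (2008) and Zimmert and Lattimore (2022). The analysis is included because we need it for one-bit feedback and changing features.

**Lemma 3.** *The problem of Section 5.3 has a one-bit learner with $R(N,\delta)=13\sqrt{(d+1)N\log(4K/\delta)}$.*

*Proof.* Append a constant coordinate to the features, so that the losses are linear in dimension $D=d+1$. Inverses are taken on the span of the current features. Set
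$$\iota=\log(4K/\delta),\qquad\gamma=\sqrt{D\iota/N},\qquad\eta=\gamma/(4D).$$
If $\gamma>1/2$, the trivial bound $2N$ suffices. Assume $\gamma\le1/2$.

By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\pi_t$ on arms with $z_{t,a}^\top(\sum_b\pi_t(b)z_{t,b}z_{t,b}^\top)^{-1}z_{t,a}\le D$ for all $a$. Start from the uniform distribution $q_1$, and draw $a_t$ from $p_t=(1-\gamma)q_t+\gamma\pi_t$. Define
$$S_t=\sum_ap_t(a)z_{t,a}z_{t,a}^\top,\qquad v_t(a)=z_{t,a}^\top S_t^{-1}z_{t,a},\qquad\hat f_t(a)=z_{t,a}^\top S_t^{-1}z_{t,a_t}b_t.$$
Update $q_{t+1}(a)=q_t(a)\exp(-\eta\hat f_t(a)+\eta^2v_t(a))/Y_t$, where $Y_t$ is the normalizing constant.

Let $\mathbb E_t$ condition on the past and on $(z_t,f_t)$. Then
$$\mathbb E_t\hat f_t(a)=f_t(a),\qquad\mathbb E_t\hat f_t(a)^2=v_t(a),\qquad\langle q_t,v_t\rangle\le2D.$$
Moreover, $\eta|\hat f_t(a)|$ and $\eta v_t(a)$ are at most $1/4$, and $\eta\le1/8$. The inequality $e^s\le1+s+s^2$ for $s\le1$ gives
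$$\mathbb E_te^{\eta(\hat f_t(a)-f_t(a))-\eta^2v_t(a)}\le1,\qquad\mathbb E_tY_t\le e^{-\eta\langle q_t,f_t\rangle+8\eta^2D}.$$
Apply Markov's inequality to the corresponding supermartingales. With probability at least $1-3\delta/4$, for every $a$,
$$\sum_t\big(\hat f_t(a)-\eta v_t(a)\big)\le\sum_tf_t(a)+\frac{\log(2K/\delta)}\eta,$$
$$\sum_t\log Y_t\le-\eta\sum_t\langle q_t,f_t\rangle+8\eta^2DN+\log(4/\delta).$$
Since $q_{N+1}(a)\le1$, we also have $\sum_t\log Y_t\ge-\log K-\eta\sum_t(\hat f_t(a)-\eta v_t(a))$. Combining the three inequalities,
$$\sum_t\langle q_t,f_t\rangle-\min_a\sum_tf_t(a)\le\frac{2\iota}\eta+8\eta DN=10\sqrt{DN\iota}.$$
Playing $p_t$ instead of $q_t$ costs at most $2\gamma N=2\sqrt{DN\iota}$. By Azuma–Hoeffding, sampling $a_t$ costs at most $\sqrt{2N\log(4/\delta)}\le\sqrt{DN\iota}$, except with probability $\delta/4$. ∎

A design that is optimal within a factor two can be computed in polynomial time, and changes only the constants.

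Now put $\iota'=\log(2Kn/(\alpha_0\delta))$. We have $\log(4K/\delta_2)\lesssim\iota'$ and $\sum_{j<n}2^{j/2}\lesssim\sqrt T$. Theorem 3 and Lemma 3 give
$$\mathrm{Reg}_T\lesssim\bar B\sqrt{dT\iota'}+\iota'/\alpha.$$
If $\iota'\le T$, the first term dominates. Otherwise the corollary follows from $\mathrm{Reg}_T\le2T$. ∎

### C.3 Proof of Theorem 4

Let $\epsilon=c_3\sqrt{K/T}/\alpha$ for a small universal $c_3\le1/4$, so that $\epsilon\le1/4$. Write $\mathsf d_x$ for the point mass at $x$. In each case we construct a number $\ell\ge1$, a signed measure $\tau$ of total mass one and first moment $-\ell$, and laws $\mu_0,\nu$ with two properties.

1. Both $\mu_0$ and $\mu_1=\mu_0+\epsilon(\tau-\mathsf d_0)$ are probability measures on a common unit interval in $[-1,1]$, and $\mu_1(\{0\})\ge1/4$.
2. As measures, $|\tau*\nu-\nu|\le C\alpha\,\nu$, with $C$ universal.

**Reduction to Testing.** The mean of $\mu_1$ is smaller than that of $\mu_0$ by $\Delta=\epsilon\ell$. Since $\mu_1*\nu\ge\nu/4$, for small enough $c_3$,
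$$\mathrm{KL}(\mu_0*\nu\,\|\,\mu_1*\nu)\le\chi^2(\mu_0*\nu\,\|\,\mu_1*\nu)\le4C^2\alpha^2\epsilon^2\le\frac K{32T}.$$

Under $\mathbb P_0$, draw all losses independently from $\mu_0$. Some arm $a$ has a number of pulls $N_a$ with $\mathbb E_0N_a\le T/K$. Markov's inequality gives $\mathbb P_0(N_a\le2T/3)\ge1/4$.

Under $\mathbb P_1$, draw the losses of arm $a$ from $\mu_1$ instead. By the chain rule, the laws of the learner's transcript have KL divergence at most $1/32$. Pinsker's inequality gives $\mathbb P_1(N_a\le2T/3)\ge1/8$.

Under $\mathbb P_1$, the variable $\sum_t(f_t(a_t)-f_t(a))-\Delta(T-N_a)$ is a sum of martingale differences with variance at most $T$. By Chebyshev's inequality, with probability at least $1/16$,
$$\mathrm{Reg}_T\ge\Delta T/3-4\sqrt T\ge\frac{\Delta T}6=\frac{c_3\ell\sqrt{KT}}{6\alpha}.$$
The second inequality holds when $\alpha_*$ is small enough.

**Construction for (a).** For $\gamma\le1$, let $J$ have the two-sided geometric law $\pi_j=\tanh(\gamma/2)e^{-\gamma|j|}$ on $\mathbb Z$. Noise of this type is also used by Chen and d'Orsi (2022). We have
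$$\pi_0\ge\gamma/3,\qquad|\pi_{j+1}-\pi_j|\le2\gamma\pi_j. \tag{10}$$
Take $\gamma=3\alpha$, $\xi=J$, $\ell=1$, $\tau=\mathsf d_{-1}$ and $\mu_0=(\mathsf d_0+\mathsf d_{-1})/2$. Property 1 is immediate, and Property 2 follows from (10).

**Construction for (b).** We replace $\mathsf d_{-1}$ by a signed measure on $[0,1]$ that imitates a distant point mass once noise is added. Let
$$m=\lfloor\Lambda/(4\log\Lambda)\rfloor,\qquad\ell=m/32.$$
The hypothesis gives $m\ge\max\{32,L\}$, so $1+\ell\le m/16$. Also $m^m\le e^{\Lambda/4}$ and $1/\alpha\le e^m\le e^{\Lambda/4}$. Therefore $\epsilon\le m^{-m}$.

Let $\tau=\sum_{j=0}^m\tau_j\mathsf d_{j/m}$, where the $\tau_j$ are the Lagrange weights satisfying $\sum_j\tau_jP(j/m)=P(-\ell)$ whenever $\deg P\le m$. This measure has total mass one and first moment $-\ell$. Moreover,
$$\sum_j|\tau_j|\le(1+\ell)^m\sum_j\frac{m^m}{j!\,(m-j)!}\le\big(2e(1+\ell)\big)^m\le(m/2)^m.$$
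Thus $\epsilon(1+\sum_j|\tau_j|)\le1/(2(m+1))$. Property 1 holds with
$$\mu_0=\frac12\mathsf d_0+\frac1{2(m+1)}\sum_{j=0}^m\mathsf d_{j/m}.$$

By (4) and Fourier inversion, $\rho=k/(2\pi)$ is a symmetric probability density. Put $\rho_0=\int_{-1}^1\rho$ and $\gamma=3\alpha/\rho_0$. Let $\xi=\ell J+Z$, where $Z\sim\rho$ is independent of $J$. By (10), $\mathbb P(|\xi|\le1)\ge\alpha$.

The function $\rho$ is entire, and (4) gives $|\rho(z)|\lesssim e^{|\operatorname{Im}z|}/(1+|z|^2)$. For real $y$, we also have $\rho(y)\gtrsim1/(1+y^2)$. Hence
$$|\rho(z)|\lesssim m^2e^{m+1}\rho(y)\qquad\text{if }|z-y|\le3m\text{ and }|\operatorname{Im}z|\le m+1.$$
Apply the Lagrange remainder formula to $x\mapsto\rho(y-x)$ on $[-\ell,1]$. Bound the derivative of order $m+1$ by Cauchy's estimate on circles of radius $m+1$. This gives
$$|(\tau*\rho)(y)-\rho(y+\ell)|\lesssim m^2\Big(\frac{e(1+\ell)}{m+1}\Big)^{m+1}\rho(y)\lesssim e^{-m}\rho(y)\le\alpha\rho(y).$$

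The density of $\xi$ is $\nu(y)=\sum_j\pi_j\rho(y-\ell j)$. Summing the last display gives $|(\tau*\nu)(y)-\nu(y+\ell)|\lesssim\alpha\nu(y)$. By (10), $|\nu(y+\ell)-\nu(y)|\le2\gamma\nu(y)$. Property 2 follows. Since $\ell\gtrsim\Lambda/\log\Lambda$, the proof is complete. ∎

## Appendix D. Omitted Proofs in Section 6

### Proof of Theorem 5

**Fixed Signals.** Work on the event from the proof of Theorem 2, and keep its notation. For every $t$,
$$\psi(y_t)-g(x_t)=\operatorname{Im}\sum_\omega c_\omega e^{-i\vartheta_\omega}\zeta_t(\omega).$$
Let $s=\log(8M|\mathcal U|/\delta)$. By (9), except with probability $\delta/2$, we have $|\sum_tu_t\zeta_t(\omega)|\le2\sqrt s$ for all $u\in\mathcal U$ and $\omega\in\Omega_M$. This event does not involve the coefficients $c_\omega$, so their dependence on the data is harmless. It implies
$$\Big|\sum_tu_t\big(\psi(y_t)-g(x_t)\big)\Big|\le2B\sqrt s.$$
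By (3) and $\|u\|_1\le\sqrt N$, also $|\sum_tu_t(g(x_t)-x_t+\bar x)|\le6B\sqrt s$. Adding the two bounds proves the first claim.

If $\nu$ is symmetric, then $\varphi(-\omega)=\varphi(\omega)$. Therefore
$$\frac1N\sum_t\big(\psi(-y_t)-g(-x_t)\big)=\operatorname{Im}\sum_\omega c_\omega e^{-i\vartheta_\omega}\big(\hat\varphi-\hat\mu\varphi\big)(-\omega),$$
which has absolute value at most $2B\sqrt{\log(8M/\delta)/N}$. By (3), $\frac1N\sum_tg(-x_t)$ is within $6B\sqrt{\log(8M/\delta)/N}$ of $-2\bar x$. Adding the errors and dividing by two proves the second claim.

**Fixed Noise.** Let $\nu$ be the empirical law of the entries of $\xi$, and let $\mu$ be the law of $X_1$. For $h\in\mathcal H\cup\{1\}$, the average $\frac1N\sum_th(Z_t)e^{i\omega y_t/8}$ has independent terms and expectation $\mathbb E[h(Z_1)e^{i\omega X_1/8}]\,\varphi(\omega)$.

Put $\varepsilon=2\sqrt{\log(8M|\mathcal H|/\delta)/N}$. Apply (9) to at most $2|\mathcal H|$ functions and $2M$ nonnegative frequencies. Except with probability $2\delta$, all these averages are within $\varepsilon$ of their expectations.

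The case $h=1$ verifies the second hypothesis of Lemma 2, and the first holds by the assumption on $\xi$. It follows that $\frac1N\sum_th(Z_t)\psi(y_t)$ is within $B\varepsilon$ of $\mathbb E[h(Z_1)g(X_1)]$, where the expectation treats $g$ as fixed. By Lemma 2, the latter is within $2B(\varepsilon+2^{-n})$ of $\mathrm{Cov}(h(Z_1),X_1)$. The total error is at most $4\bar B\varepsilon$. ∎

### Proof of Corollary 2

Let $\Pi$ be the projection onto $V$, and let $e=(\psi(y_t)-x_t+\bar x)_t$. Since $\mathbf 1\in V$, we have $\hat v+\bar x\mathbf 1=\Pi x+\Pi e$. By Pythagoras' theorem, the excess risk equals $\|\Pi e\|_2^2/N$.

Let $\mathcal U$ be a $1/2$-net of the unit sphere of $V$ with $|\mathcal U|\le5^d$. Then $\|\Pi e\|_2\le2\max_{u\in\mathcal U}|\langle u,e\rangle|$, and Theorem 5(a) gives the result. ∎
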